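\documentclass[reqno]{amsart}
\usepackage{hyperref}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\ov}{ov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}

\title[Communities from a few random walks]{A sharp threshold for community detection from the hitting times of a few random walks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A fixed number $r$ of independent random walks run on a hidden stochastic block model with $N$ vertices, two equal communities, and connectivity parameters $p$ and $q$. We only observe the time at which each walk first reaches each vertex. Suppose that $\lambda=(p-q)/(p+q)$ is fixed, with $0<|\lambda|<1$, and that the mean degree grows faster than $\log^3N$. We prove that the communities can be estimated better than by chance if and only if $r\lambda^2>1$, and that this can then be done in polynomial time. Under the same assumptions, a fully observed trajectory of $cN$ steps has threshold $(2c+1)\lambda^2=1$. This is also the threshold for the symmetric two-block Markov chain.
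\end{abstract}

\maketitle

\section{Introduction}
\subsection{Hitting times as data}
Consider the stochastic block model $G\sim\mathcal G_{n,p,q}$ on a set $V$ of $N=2n$ vertices. A uniformly random balanced labelling $\sigma\in\{\pm1\}^V$ splits $V$ into communities $V_+$ and $V_-$ of size $n$. Pairs of vertices are joined independently, with probability $p$ if their labels agree and $q$ otherwise. Set
$$
\lambda=\frac{p-q}{p+q},\qquad d=n(p+q),
$$
and let $T_{w,v}$ be the number of steps that simple random walk from $w$ takes to reach $v$. The starting point of this paper is a formula of Ottolini \cite{ott}. For fixed $0<p,q<1$, with high probability, all $w\ne v$ satisfy
\begin{equation}\label{ottolini}
\E[T_{w,v}]=\frac{2|E|}{\deg v}-1+\frac{2}{p+q}1_{w\not\sim v}+
\begin{cases}-\lambda^2&\text{if }\sigma_w=\sigma_v\\ \frac pq\lambda^2&\text{if }\sigma_w\neq\sigma_v\end{cases}
\quad+o(1).
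\end{equation}
Related formulas for Erd\H os--R\'enyi graphs are in \cite{os,gjs}, and limit theorems for averaged hitting times in block models are in \cite{lt}.

Since \eqref{ottolini} depends on the labels, Ottolini suggested that communities could be found by watching messages that move at random through the network. However, the community term is of order one, while a hitting time fluctuates on the scale $N$. An empirical average would need about $N^2$ messages to resolve it. We ask how many messages are really needed. The answer is a constant, and we determine it.

Let $X^1,\dots,X^r$ be independent simple random walks on $G$, started from fixed vertices, which may coincide. Each vertex $v$ reports the times
$$
T_i(v)=\min\{t\geq0:X^i_t=v\},\qquad 1\le i\le r,
$$
at which it first receives each message. Neither the graph nor the trajectories are observed. An \emph{estimator} is a possibly randomized function $\hat\sigma\in\{\pm1\}^V$ of the data, which may depend on the parameters of the model. Its \emph{overlap} is $\ov=|\langle\hat\sigma,\sigma\rangle|/N$.

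We say that the data \emph{reveal} the communities if there are $\delta>0$ and a polynomial-time estimator such that $\ov\geq\delta$ with high probability. They \emph{hide} the communities if $\ov\to0$ in probability for every estimator, whatever its running time. For walks on $G$ we assume that
\begin{equation}\label{regime}
\lambda\text{ is fixed},\qquad 0<|\lambda|<1,\qquad d/\log^3N\to\infty .
\end{equation}
This includes the case of fixed $p\neq q$ in $(0,1)$. The first consequence of our main result, Theorem \ref{thm:main}, is the following.

\begin{corollary}\label{cor:hit}
Assume \eqref{regime} and fix $r\geq1$. The hitting times of $r$ walks reveal the communities if $r\lambda^2>1$, and hide them if $r\lambda^2\leq1$.
\end{corollary}

For the parameters $p=0.8$, $q=0.2$ simulated in \cite{ott}, three messages are enough as $N\to\infty$, and two are not. The threshold does not depend on the density of the graph within the range \eqref{regime}.

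\subsection{A single trajectory}
Suppose instead that we follow one message and record every vertex it visits. The mean-field version of this problem is the \emph{block Markov chain}, with transition matrix
\begin{equation}\label{blockchain}
Q(u,v)=\frac{1+\lambda\sigma_u\sigma_v}{N},\qquad u,v\in V.
\end{equation}
Sanders, Prouti\`ere and Yun \cite{spy} studied such chains with general block structure. They showed that the fraction of misclassified states can be made to vanish when the trajectory is much longer than $N$, and that a length of order $N$ is not enough for this. For the chain \eqref{blockchain} we locate the transition inside the linear regime, which to our knowledge was not known.

\begin{corollary}\label{cor:traj}
Assume \eqref{regime} and fix $0<c<\infty$. The first $\lfloor cN\rfloor$ steps of one walk on $G$ reveal the communities if $(2c+1)\lambda^2>1$, and hide them if $(2c+1)\lambda^2\le1$. The same holds for the block Markov chain \eqref{blockchain} with a uniform starting point.
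\end{corollary}

Both thresholds are of Kesten--Stigum type. When a block model of bounded mean degree $d$ is itself observed, the threshold is $d\lambda^2=1$. This was predicted in \cite{dkmz} and proved in \cite{mns1,mns2,mas}; see also \cite{blm}. Those theorems do not apply here, because our data form a union of $r$ long paths rather than a graph with independent edges. Recovering communities from the times at which information arrives has also been studied experimentally, for other spreading processes \cite{ptl}.

Several of our tools have precedents. The impossibility proof is a second moment argument in the spirit of \cite{mns1,bmnn}. The algorithm uses a weighted form of the Bethe Hessian of Saade, Krzakala and Zdeborov\'a \cite{skz}. For the usual block model, that matrix was used for robust recovery in \cite{mrw}, and Dong and McKenzie \cite{dm1,dm2} analyze it with test vectors built from local recursions, as we do in Lemma \ref{lem:signal}. To exclude spurious directions we shift a Gaussian field and compare with a first moment. This is inspired by the entropy methods of Backhausz and Szegedy \cite{bs} and of Austin \cite{aus}.

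\section{Main result}
\subsection{Set-up}
We write $\PP$ for the joint law of $\sigma$, $G$ and the $r$ walks. We write $\Q$ for the law of $\sigma$ and $r$ independent copies of the block Markov chain with uniform starting points. Under $\Q$, the labels $s_t=\sigma(X_t^i)$ along a walk form a stationary symmetric Markov chain with $\E[s_ts_{t'}]=\lambda^{|t-t'|}$. Given these labels, the positions are independent and uniform in the corresponding communities.

An event is \emph{exponentially likely} if its $\Q$-probability is at least $1-e^{-\delta N}$ for some $\delta>0$ and all large $N$. The letter $C$ denotes constants that do not depend on $N$.

To treat both corollaries together, we give the messages a deadline $c\in(0,\infty]$. Walk $i$ \emph{discovers} $v$ if $T_i(v)\le cN$, and only in this case is $T_i(v)$ recorded. Define
$$
r_c=1+(r-1)(1-e^{-2c}),\qquad \phi(z)=(1-e^{-2c})\frac{z}{1-z}.
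$$
These are related by
\begin{equation}\label{phirc}
(r-1)\phi(z)-1=\frac{r_cz-1}{1-z},\qquad 0\le z<1.
\end{equation}

The \emph{discovery graph} $\mathcal D$ has vertex set $V$. It has an edge $e=uv$ of color $i$ whenever $u$ and $v$ are consecutive discoveries of walk $i$, and the \emph{gap} of this edge is $|T_i(u)-T_i(v)|$. Thus $\mathcal D$ is a union of $r$ paths and is determined by the data.

Given a parameter $\mu\in(-1,1)$, let $\theta_e=\mu^{\mathrm{gap}(e)}$. Define
$$
\Gamma_i(u,v)=\mu^{|T_i(u)-T_i(v)|}
$$
if walk $i$ discovers both $u$ and $v$, and $\Gamma_i(u,v)=1_{u=v}$ otherwise. Our algorithm is based on the matrix
$$
H=\sum_{i=1}^r\Gamma_i^{-1}-(r-1)I .
$$
Each $\Gamma_i$ is the covariance of a Gaussian Markov chain, with unit variances and correlation $\theta_e$ across each edge $e$ of color $i$. Writing down its density gives
\begin{equation}\label{form}
\langle x,Hx\rangle=\|x\|^2+\sum_{e=uv}\frac{\theta_e^2(x_u^2+x_v^2)-2\theta_ex_ux_v}{1-\theta_e^2},
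\qquad \prod_{i}\det\Gamma_i=\prod_e(1-\theta_e^2).
\end{equation}
The absolute row sums of $\Gamma_i$, $\Gamma_i^{-1}$ and $H$, and hence their norms, are bounded in terms of $r$ and $\mu$.

\subsection{Main result}

\begin{theorem}\label{thm:main}
Fix $r\geq1$, $c\in(0,\infty]$ and $0<|\lambda|<1$. Consider estimators based on the hitting times of $r$ walks with deadline $c$.
\begin{enumerate}
\item If $r_c\lambda^2>1$, there are $\delta>0$ and a polynomial-time estimator for which $\{\ov\geq\delta\}$ is exponentially likely.
\item If $r_c\lambda^2\le1$, then $\{\ov<\varepsilon\}$ is exponentially likely for every $\varepsilon>0$ and every estimator.
\end{enumerate}
Under \eqref{regime}, the same events have probability tending to one for walks on $G$.
\end{theorem}

Here is the heuristic behind the threshold. A vertex is discovered near time $aN$ with density $e^{-a}\,da$, and each nearby step is then a discovery with probability $e^{-a}$. Labels that are $g$ steps apart have squared correlation $\lambda^{2g}$. One walk therefore links a vertex to others with total squared correlation
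$$
\int_0^ce^{-a}\cdot2e^{-a}\sum_{g\geq1}\lambda^{2g}\,da=\phi(\lambda^2).
$$
Information that arrives at a vertex along one walk can leave along the other $r-1$. It should spread when $(r-1)\phi(\lambda^2)>1$, which by \eqref{phirc} means $r_c\lambda^2>1$.

For part (1) we choose $\mu$ with
\begin{equation}\label{mu}
r_c\mu^2<1<r_c\mu\lambda,
\end{equation}
which is possible exactly when $r_c\lambda^2>1$. The second inequality will produce a bounded centered vector on which $H$ is negative. The first will force every such vector to correlate with $\sigma$.

\section{Main ingredients}
\subsection{Comparison with the block Markov chain}
The first lemma explains why we look for exponential bounds under $\Q$.

\begin{lemma}\label{lem:transfer}
Assume \eqref{regime}. With high probability under $\PP$, each walk visits every vertex within $CN\log N$ steps. Moreover, let $\mathcal A$ be an event determined by $\sigma$, the first $\mathcal O(N\log N)$ steps of the walks, and independent auxiliary randomness. If $\Q(\mathcal A)\le e^{-\delta N}$ for some $\delta>0$, then $\PP(\mathcal A)\to0$.
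\end{lemma}

\begin{proof}
Let $\eta=C\sqrt{\log N/d}$. With high probability all degrees lie in $[(1-\eta)d,(1+\eta)d]$, by Chernoff's bound, and the adjacency matrix is within $\eta d$ of $dQ$ in operator norm \cite{oli}. Call such a graph good. The eigenvalues of $Q$ are $1$, $\lambda$ and $0$, and the first is simple. Hence, on a good graph, the transition matrix $P$ and its stationary law $\pi$ satisfy
\begin{equation}\label{gap}
|P^t(u,v)-\pi_v|\le2\Big(\frac{1+|\lambda|}2\Big)^t,\qquad \pi_v=\frac{1+o(1)}N .
\end{equation}
It follows that $\E[T_{u,v}]=\pi_v^{-1}\sum_{t\geq0}(P^t(v,v)-P^t(u,v))\le CN$. By the Markov property, $T_{u,v}>2CNk$ has probability at most $2^{-k}$. A union bound gives the first claim.

Now run the walks one after another, for $t_*=\mathcal O(N\log N)$ steps each. Let $n_v$ be the total number of visits to $v$, and let $R$ be the number of steps along an edge that has already been traversed. At most $2n_v$ traversed edges meet $v$. On a good graph, \eqref{gap} therefore gives
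$$
\E R\le\frac4d\,\E\sum_vn_v^2\le\frac Cd\Big(\frac{t_*^2}N+t_*\Big)=o\Big(\frac N{\log N}\Big).
$$
So $R\le R_0$ with high probability, for a deterministic $R_0=o(N/\log N)$.

Fix $\sigma$ and a family $\omega$ of trajectories with $R\le R_0$. Each edge $uv$ is present with probability $dQ(u,v)\geq1/N$. Taking the product over the distinct edges of $\omega$,
$$
\PP(\omega,\ G\text{ good}\mid\sigma)\le((1-\eta)d)^{-rt_*}\prod_{uv}dQ(u,v)
\le(1-\eta)^{-rt_*}N^{R_0+r}\,\Q(\omega\mid\sigma).
$$
Since $\eta t_*=o(N)$, we conclude that $\PP(\mathcal A)\le e^{o(N)}\Q(\mathcal A)+o(1)$.
\end{proof}

In the rest of this section, $c$ is finite and the walks have law $\Q$. By symmetry we may treat $\sigma$ as fixed when convenient. Call a function of the trajectories up to time $cN$ \emph{Lipschitz} if altering one position of one walk changes it by at most a constant. Such an alteration affects the hitting times of at most two vertices, so it changes a bounded number of edges of $\mathcal D$.

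\begin{lemma}\label{lem:conc}
If $F$ is Lipschitz, then $\Q(|F-\E F|>\varepsilon N)\le2e^{-\varepsilon^2N/C}$.
\end{lemma}

\begin{proof}
Any two rows of $Q$ are within $|\lambda|$ in total variation. Two copies of the chain from different states can thus be coupled so that the expected number of times at which they differ is at most $1/(1-|\lambda|)$. Revealing the positions one at a time gives a Doob martingale with $\mathcal O(N)$ bounded increments, and Azuma's inequality applies.
\end{proof}

\subsection{The local limit}
A \emph{line} based at a vertex with label $s$ is the following random labelled path. Let $a$ be exponential with mean one. If $a>c$, the line consists of its base alone. Otherwise its vertices are $0$, which is the base, and a random subset of $\mathbb Z\setminus\{0\}$ containing each integer independently with probability $e^{-a}$. Consecutive vertices are joined by an edge, whose gap is their difference. The labels are read from an independent two-sided copy of the label chain with $s_0=s$. For $|z|<1$,
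\begin{equation}\label{line}
\E\sum_{t\in\text{line},\,t\ne0}z^{|t|}=\phi(z),\qquad
\E\sum_{t\in\text{line},\,t\ne0}z^{|t|}s_t=s\,\phi(z\lambda).
\end{equation}

We build a tree $\mathbb T$ from a root $o$ with a uniform label. Generation $0$ consists of $r$ lines based at $o$, one of each color. At every vertex of a generation $j$ line other than its base, we attach lines of the other $r-1$ colors, and these form generation $j+1$. Each line is drawn independently, given the label of its base.

\begin{lemma}\label{lem:local}
Let $F(v)$ be a bounded function of the ball of a fixed radius around $v$, including its colors, gaps and labels. Then the average of $F(v)$ over the vertices of $\mathcal D$ converges in probability to $\E F(o)$, computed on $\mathbb T$.
\end{lemma}

\begin{proof}
Consider first one walk. Fix $a\in(0,c)$ and an integer $k$, and let $t=\lfloor aN\rfloor$. Before time $t-k$, each community receives $(a+o(1))n$ uniform draws, so a fraction $e^{-a}+o(1)$ of it is still undiscovered, with high probability. The indicators that $t-k,\dots,t+k$ are discovery times are therefore asymptotically independent Bernoulli variables of mean $e^{-a}$, independent of the labels at those times. Summing over $t$ shows that the path of this walk, seen from a uniform vertex of $V_s$, converges in law to a line whose base has label $s$. By Lemma \ref{lem:conc}, the empirical law over $V_s$ has the same limit in probability.

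Next, apply to the $r$ walks independent uniform permutations of $V$ that preserve $\sigma$. This does not change their joint law. Condition on the unpermuted walks, and explore the ball around a uniform vertex. Whenever we examine a new color at a vertex, the preimage of that vertex is uniform in its community, apart from a bounded number of vertices already used. The pieces we find are thus asymptotically independent samples from the empirical laws above, and they close a cycle with probability $\mathcal O(1/N)$. This proves convergence of the mean. Since $\sum_vF(v)$ is Lipschitz, Lemma \ref{lem:conc} completes the proof.
\end{proof}

The lemma extends to uniform limits of such functions. These include the coordinates of a product of matrices $\Gamma_i$ applied to $\sigma$, since the entries of $\Gamma_i$ decay geometrically along the paths. By polynomial approximation, they also include the entries of $f(H)$ at equal or adjacent vertices, for continuous $f$. On $\mathbb T$, the operator $H$ is defined by \eqref{form}, and $\Gamma_i$ has entries $\mu^{|t-t'|}$ within each line of color $i$.

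For $u,v\in\mathbb T$, let $\psi_u(v)$ be the product of the $\theta_e$ along the path from $u$ to $v$. Write $v_L$ for the base of a line $L$. By \eqref{line},
\begin{equation}\label{subcritical}
\E\sum_{L\text{ of generation }j}\psi_o(v_L)^2=r\big((r-1)\phi(\mu^2)\big)^j .
\end{equation}
If $r_c\mu^2<1$, this decays geometrically by \eqref{phirc}. In that case $\psi_o\in\ell^2(\mathbb T)$ almost surely, and hence $\psi_u\in\ell^2(\mathbb T)$ for all $u$.

\subsection{Two lemmas for the second moment}
Let
$$
J(\rho)=\tfrac{1+\rho}2\log(1+\rho)+\tfrac{1-\rho}2\log(1-\rho),
$$
so that $\rho^2/2+\rho^4/12\le J(\rho)\le1$ on $[-1,1]$. We will also use the following bound from the method of types \cite[Theorem 11.1.4]{ct}, where $D$ denotes relative entropy. If $m$ independent samples are drawn from a law $\mathsf q$ on $k$ letters, and $\mathsf p$ is a possible empirical law, then
\begin{equation}\label{types}
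\Pr(\text{the empirical law is }\mathsf p)\geq(m+1)^{-k}e^{-mD(\mathsf p\|\mathsf q)}.
\end{equation}

\begin{lemma}\label{lem:replica}
Let $\omega$ be a random variable, with expectation denoted by $\E_0$, and let $\hat\sigma=\hat\sigma(\omega)\in\{\pm1\}^V$. For each balanced $\sigma$, let $L_\sigma(\omega)\geq0$. Suppose that
$$
\E_0[L_\sigma L_\tau]\le e^{N(J(\rho)-\kappa)}\quad\text{whenever }\rho=\langle\sigma,\tau\rangle/N\text{ satisfies }|\rho|\geq\varepsilon^2/2.
$$
Then, with $\E_\sigma$ the uniform average over balanced $\sigma$,
$$
\E_0\E_\sigma[L_\sigma1_{\ov\geq\varepsilon}]\le2\varepsilon^{-2}(N+1)^{3/2}e^{-\kappa N/2}.
$$
\end{lemma}

\begin{proof}
Fix $\omega$ and put $S=\E_\sigma[L_\sigma1_{\ov\geq\varepsilon}]$. If $S>0$, draw $\sigma$ and $\tau$ independently with weights proportional to $L_\sigma1_{\ov\geq\varepsilon}$, and let $M$ be the mean of $\sigma\sigma^\top$. The mean of $\langle\sigma,\tau\rangle^2$ is
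$$
\tr M^2\geq\big(\langle\hat\sigma,M\hat\sigma\rangle/N\big)^2\geq\varepsilon^4N^2.
$$
So $|\rho|\geq\varepsilon^2/2$ with probability at least $\varepsilon^4/2$. In other words,
$$
S^2\le2\varepsilon^{-4}\,\E_\sigma\E_\tau\big[L_\sigma L_\tau1_{|\rho|\geq\varepsilon^2/2}\big].
$$
A uniform sign vector is balanced with probability at least $1/(N+1)$. By Chernoff's bound, each of the at most $N+1$ values of $\rho$ therefore has probability at most $(N+1)^2e^{-NJ(\rho)}$ under $\E_\sigma\E_\tau$. Apply $\E_0$ and use $(\E_0S)^2\le\E_0S^2$.
\end{proof}

The next lemma bounds the large deviations of an inhomogeneous sign chain in terms of its variance. The extra term $\kappa$ will let us include the critical case.

\begin{lemma}\label{lem:ising}
Let $\xi\in\{\pm1\}^N$ have law $2^{-N}\prod_{j<N}(1+\vartheta_j\xi_j\xi_{j+1})$, where $0\le\vartheta_j\le\lambda^2$. Suppose that $\vartheta_j=\lambda^2$ for at least $\beta N$ indices, where $\beta>0$, and that $\operatorname{Var}(\sum_j\xi_j)\le\chi N$, where $\chi\le\chi_*:=2/(1-\lambda^2)$. For every $\rho_0>0$ there is $\kappa=\kappa(\lambda,\beta,\rho_0)>0$ such that
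$$
\Pr\Big(\sum_j\xi_j=\rho N\Big)\le e^{-N(J(\rho)/\chi+\kappa)}\qquad\text{for }\rho_0\le|\rho|\le1 .
$$
\end{lemma}

\begin{proof}
For $h\geq0$ let $\Lambda(h)=\log\E e^{h\sum_j\xi_j}$. Summing out the signs on either side of $j$ gives
$$
\Lambda'(h)=\sum_j\tanh(h+a_j+b_j),
$$
where $a_1=0$, $a_{j+1}=\artanh(\vartheta_j\tanh(h+a_j))$, and the $b_j$ are defined in the same way from the other end.

For $x\geq0$ we have $0\le\artanh(\vartheta\tanh x)\le\vartheta x$. By induction, $h+a_j+b_j\le h\chi_j$, where $\chi_j=\sum_k\E[\xi_j\xi_k]\le\chi_*$. The function $\Delta(x)=\lambda^2x-\artanh(\lambda^2\tanh x)$ is strictly increasing and vanishes at zero. When $\vartheta_{j-1}=\lambda^2$, the bound therefore improves to $h\chi_j-\Delta(h)$. Since $\sum_j\chi_j\le\chi N$ and $\tanh$ is concave on $[0,\infty)$,
$$
\frac{\Lambda'(h)}N\le\tanh(\chi h)-\frac{\beta\Delta(h)}{\cosh^2(\chi_*h)}.
$$
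Put $\kappa=\beta\int_0^{\rho_0/\chi_*}\Delta(h)\cosh^{-2}(\chi_*h)\,dh$. Then $\Lambda(h)/N\le\chi^{-1}\log\cosh(\chi h)-\kappa$ for all $h\geq\rho_0/\chi_*$. By symmetry we may assume $\rho>0$. Chernoff's bound with $h=\artanh(\rho)/\chi$, or with $h\to\infty$ if $\rho=1$, gives the claim.
\end{proof}

\subsection{A negative direction}

\begin{lemma}\label{lem:signal}
Assume \eqref{mu}. There is $\delta_0>0$ such that, with high probability, some $x\in[-1,1]^V$ orthogonal to $\one$ satisfies $\langle x,Hx\rangle\le-\delta_0N$.
\end{lemma}

\begin{proof}
Let $\alpha=\phi(\mu\lambda)$, so that $(r-1)\alpha>1$ by \eqref{phirc}. Define vectors
$$
\zeta_i^0=(\Gamma_i-I)\sigma-\alpha\sigma,\qquad \zeta_i^{j+1}=(\Gamma_i-I)\sum_{i'\ne i}\zeta_{i'}^j .
$$
For an integer $k$ to be chosen, put $z_i=\sum_{j<k}\zeta_i^j$ and
$$
x=(1+\alpha)\sigma+\sum_iz_i .
$$
The recursion gives $\Gamma_i(\sigma+\sum_{i'\ne i}z_{i'})=x+\zeta_i^k$. Applying $\Gamma_i^{-1}$ and summing over $i$, we obtain
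\begin{equation}\label{Hx}
Hx=(1-(r-1)\alpha)\sigma-\sum_i\Gamma_i^{-1}\zeta_i^k .
\end{equation}

We now evaluate these vectors at the root of $\mathbb T$. If $i_L$ denotes the color of the line $L$, then
$$
\zeta_i^j(o)=\sum_L\psi_o(v_L)\,\zeta^0_{i_L}(v_L),
$$
where the sum is over the lines of generation $j$ in the branch of color $i$ at $o$. Condition on $\sigma_o$ and on the earlier generations. The variables $\zeta^0_{i_L}(v_L)$ are then independent and bounded, and they are centered by \eqref{line}. So the $\zeta_i^j(o)$ are martingale differences in $j$, and their variances decay geometrically by \eqref{subcritical}. Consequently
$$
\E x_o=0,\qquad\E[x_o\sigma_o]=1+\alpha,\qquad\E x_o^2\le C,
$$
with $C$ independent of $k$, while $\E\zeta_i^k(o)^2\to0$ as $k\to\infty$.

By Lemma \ref{lem:local} and \eqref{Hx}, for a large enough fixed $k$ we have, with high probability,
$$
\frac{\langle x,Hx\rangle}N\le-\frac12(1+\alpha)((r-1)\alpha-1),\qquad\langle x,\one\rangle=o(N).
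$$
The coordinates of $x$ are bounded by a constant depending on $k$. It remains to subtract the mean and rescale.
\end{proof}

\subsection{There are no other negative directions}
We first construct a Gaussian field on $\mathcal D$ that imitates the Gaussian Markov field with precision matrix $H$ on the tree.

\begin{lemma}\label{lem:field}
Assume $r_c\mu^2<1$ and let $\varepsilon>0$. There is a constant $K$ such that, with high probability, there exists a symmetric matrix $\Sigma$ with unit diagonal and eigenvalues in $[1/K,K]$ satisfying
$$
\tr(H\Sigma)\le(1+\varepsilon)N,\qquad\log\det\Sigma\geq\sum_i\log\det\Gamma_i-\varepsilon N .
$$
\end{lemma}

\begin{proof}
Let $H_m$ be the matrix $H$ with a parameter $m$ between $0$ and $\mu$ in place of $\mu$. Let a dot denote the derivative in $m$. Then $H_0=I$, and $\dot H_m$ has bounded entries, supported on the diagonal and the edges.

We start on $\mathbb T$. Orient the edges away from an arbitrary vertex $w$. For finitely supported $x$, formula \eqref{form} becomes
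$$
\langle x,H_mx\rangle=x_w^2+\sum_{e=u\to v}\frac{(x_v-\theta_ex_u)^2}{1-\theta_e^2}.
$$
Thus $H_m$ is positive semidefinite on $\ell^2(\mathbb T)$, and polarization gives $H_m\psi_w=\one_w$. Since the $\psi_w$ are square summable,
\begin{equation}\label{green}
(H_m+\eta)^{-1}(u,v)=\big\langle\psi_u,H_m^2(H_m+\eta)^{-1}\psi_v\big\rangle\longrightarrow\langle\psi_u,H_m\psi_v\rangle=\psi_u(v)
\end{equation}
as $\eta\downarrow0$. The diagonal entries increase to $1$, so all the entries are at most $1$ in absolute value. Differentiating the entries in \eqref{form} also gives
\begin{equation}\label{derivative}
\sum_v\psi_o(v)\dot H_m(v,o)=\sum_{e\ni o}\frac{\theta_e\dot\theta_e}{1-\theta_e^2}=-\frac12\frac{d}{dm}\sum_{e\ni o}\log(1-\theta_e^2).
\end{equation}

We return to $\mathcal D$. Let $f$ be a $C^1$ function on $\mathbb R$ with $f(z)=\log(z+\eta)$ for $z\geq0$, and put $\Sigma_0=e^{-f(H)}$. Its eigenvalues lie in a compact subset of $(0,\infty)$ that does not depend on $N$. Since $ze^{-f(z)}\le1$ for all $z$, we have $\tr(H\Sigma_0)\le N$. By Lemma \ref{lem:local},
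\begin{align*}
-\frac{\log\det\Sigma_0}N&=f(1)+\int_0^\mu\frac{\tr(f'(H_m)\dot H_m)}N\,dm\\
&\longrightarrow\log(1+\eta)+\int_0^\mu\E\sum_v(H_m+\eta)^{-1}(o,v)\dot H_m(v,o)\,dm
\end{align*}
in probability. By \eqref{green}, \eqref{derivative} and bounded convergence, as $\eta\downarrow0$ the right side tends to $-\frac12\E\sum_{e\ni o}\log(1-\theta_e^2)$, evaluated at $m=\mu$. By \eqref{form}, this is also the limit of $-N^{-1}\sum_i\log\det\Gamma_i$. Similarly, the limit of $N^{-1}\sum_v|\Sigma_0(v,v)-1|$ tends to zero with $\eta$.

Finally, let $\Sigma(u,v)=\Sigma_0(u,v)/\sqrt{\Sigma_0(u,u)\Sigma_0(v,v)}$. This lowers the log-determinant by at most $\sum_v|\Sigma_0(v,v)-1|$. It changes the trace against $H$ by at most $C\sum_v|\Sigma_0(v,v)-1|$, with $C$ independent of $\eta$, because $|\Sigma(u,v)|\le1$ and $|1-\sqrt{ab}|\le|1-a|+|1-b|$. A small enough $\eta$ gives the claim.
\end{proof}

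The next lemma is the key step. We shift the field by $tx$, which multiplies its weight by about $\exp(-t^2\langle x,Hx\rangle/2)$. If $x$ has mean zero on each community, the histograms of the shifted field are within relative entropy $\mathcal O(t^4)$ of the Gaussian law. A first moment bound then limits the gain to $\exp(\mathcal O(t^4)N)$.

\begin{lemma}\label{lem:bulk}
Assume $r_c\mu^2<1$ and let $\varepsilon>0$. With high probability, every $x\in[-1,1]^V$ orthogonal to $\one$ and $\sigma$ satisfies $\langle x,Hx\rangle\geq-\varepsilon N$.
\end{lemma}

\begin{proof}
Fix $\sigma$ and $t\in(0,1)$. In this proof the constants $C$ do not depend on $t$. Choose a partition of $\mathbb R$ into finitely many intervals, called cells, with the following property. If $Y\sim\mathcal N(a,1)$ with $|a|\le1$, and $Y'$ is a standard Gaussian conditioned to lie in the cell of $Y$, then $\E(Y-Y')^2\le t^8$. A fine partition of a long interval, together with two half-lines, will do.

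Let $\gamma$ be the standard Gaussian measure on $\mathbb R^V$, and let $\ell_i$ be the density of $\mathcal N(0,\Gamma_i)$ with respect to $\gamma$. Let $\bar\ell_i$ be the conditional expectation of $\ell_i$ under $\gamma$, given the cells of all the coordinates. The \emph{type} of $y\in\mathbb R^V$ is the pair of empirical laws of its cells on $V_+$ and on $V_-$. Let $\mathcal Y$ be the set of $y$ for which both laws have relative entropy at most $2t^4$ with respect to the law of the cell of a standard Gaussian. Define
$$
Z=\int_{\mathcal Y}\prod_{i=1}^r\bar\ell_i\,d\gamma .
$$

\emph{Upper bound on $Z$.} The law of each walk is invariant under permutations that preserve $\sigma$. Hence the average $\E\bar\ell_i(y)$ over the walk depends only on the type of $y$. It integrates to one against $\gamma$, so it is at most the reciprocal of the $\gamma$-probability of that type. By \eqref{types}, $\E\bar\ell_i(y)\le e^{2t^4N+o(N)}$ on $\mathcal Y$. The walks are independent, so $\E Z\le e^{2rt^4N+o(N)}$. By Markov's inequality, with high probability
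\begin{equation}\label{Zupper}
\log Z\le3rt^4N .
\end{equation}

\emph{Lower bound on $Z$.} Fix walks for which \eqref{Zupper} holds and for which Lemma \ref{lem:field}, with accuracy $t^4$, provides a matrix $\Sigma$. Take any $x$ as in the statement, and let $y$ have law $\nu=\mathcal N(tx,\Sigma)$. We make three estimates, all uniform in $x$.

First, $\nu(\mathcal Y)\to1$. Indeed, the average law of $y_v$ over $v\in V_s$ is a mixture of the laws $\mathcal N(tx_v,1)$. Since $\sum_{v\in V_s}x_v=0$, its $\chi^2$-divergence from $\mathcal N(0,1)$ is
$$
\frac1{n^2}\sum_{u,v\in V_s}e^{t^2x_ux_v}-1\le t^4 .
$$
The expected cell frequencies therefore have relative entropy at most $t^4$. Gebelein's inequality \cite{geb} states that the correlation between functions of two jointly Gaussian variables is at most the absolute correlation of the variables. As $\sum_{u,v}|\Sigma(u,v)|\le KN^{3/2}$, each cell frequency has variance $o(1)$. The claim follows because relative entropy is uniformly continuous on the finite simplex.

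Second, consider the quadratic function
\begin{align*}
F(y)&=\sum_i\log\ell_i(y)-\log\frac{d\nu}{d\gamma}(y)\\
&=\frac12\Big(\log\det\Sigma-\sum_i\log\det\Gamma_i-\langle y,Hy\rangle+\langle y-tx,\Sigma^{-1}(y-tx)\rangle\Big).
\end{align*}
By Lemma \ref{lem:field}, its mean under $\nu$ is at least $-\frac12t^2\langle x,Hx\rangle-t^4N$. Its variance is $\mathcal O_K(N)$, because $H$ and $\Sigma$ have bounded norms.

Third, let $y'$ be drawn from $\gamma$ conditioned on having the same cells as $y$. Jensen's inequality gives $\log\bar\ell_i(y)\geq\E[\log\ell_i(y')\mid y]$, and so
$$
\sum_i\big(\log\ell_i(y)-\log\bar\ell_i(y)\big)\le C\,\E\big[\|y-y'\|(\|y\|+\|y'\|)\bigm|y\big].
$$
By the choice of the cells, the right side has mean at most $Ct^4N$. After increasing $C$, it is at most $Ct^4N$ with $\nu$-probability at least $3/4$.

Together, the three estimates show that on a subset of $\mathcal Y$ of $\nu$-measure at least $1/2$,
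$$
\frac{d\gamma}{d\nu}\prod_i\bar\ell_i\geq\exp\Big(-\frac12t^2\langle x,Hx\rangle-Ct^4N\Big).
$$
Hence $\log Z\geq-\frac12t^2\langle x,Hx\rangle-Ct^4N-\log2$. Comparing with \eqref{Zupper} gives $\langle x,Hx\rangle\geq-Ct^2N$ for large $N$, simultaneously for all $x$. Now take $t$ small.
\end{proof}

\section{Proofs}
\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}[Proof of part (1)]
By discarding late hitting times, we may assume that $c$ is finite and that still $r_c\lambda^2>1$. Choose $\mu$ as in \eqref{mu}. Consider the minimum of $\langle x,Hx\rangle$ over $x\in[-1,1]^V$, under either the constraint $x\perp\one$ or the constraints $x\perp\one,\sigma$. By \eqref{form}, both minima are Lipschitz functions of size $\mathcal O(N)$. Lemmas \ref{lem:conc}, \ref{lem:signal} and \ref{lem:bulk} then show that, after decreasing $\delta_0$, the event
\begin{equation}\label{twominima}
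\min_{x\perp\one}\langle x,Hx\rangle\le-\delta_0N,\qquad\min_{x\perp\one,\sigma}\langle x,Hx\rangle\geq-\varepsilon N
\end{equation}
is exponentially likely for every $\varepsilon>0$.

Let $\Pi$ be the orthogonal projection onto $\one^\perp$, let $\tilde H=\Pi H\Pi$, and let $C_0$ be a deterministic bound on $\|H\|$. For a large constant $B$, the estimator is computed as follows.
\begin{enumerate}
\item[(a)] Minimize $\tr(\tilde HM)$, to additive error $1$, over positive semidefinite matrices $M$ with diagonal entries at most $1$.
\item[(b)] Draw $N$ independent vectors from $\mathcal N(0,M)$. Truncate their coordinates to $[-B,B]$ and divide by $B$. Keep the resulting vector $x$ for which $\langle x,\tilde Hx\rangle$ is smallest.
\item[(c)] Output independent signs $\hat\sigma_v$ with means $x_v$.
\end{enumerate}
Step (a) is a semidefinite program, so the running time is polynomial.

Suppose that \eqref{twominima} holds. Then $\tr(\tilde HM)\le-\delta_0N+1$. If $g\sim\mathcal N(0,M)$ and $\bar g$ is its truncation, then
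$$
\E\big|\langle g,\tilde Hg\rangle-\langle\bar g,\tilde H\bar g\rangle\big|\le2C_0\big(N\,\E\|g-\bar g\|^2\big)^{1/2}\le\delta_0N/4,
$$
provided that $B$ is large in terms of $\delta_0$ and $C_0$. Put $\delta_1=\delta_0/(4B^2)$. For each candidate in (b), the value of the quadratic form has mean at most $-2\delta_1N$ and is at least $-C_0N$. It is therefore at most $-\delta_1N$ with probability at least $\delta_1/C_0$. So $\langle x,\tilde Hx\rangle\le-\delta_1N$, except with exponentially small probability.

Write $\Pi x=x'+a\sigma$, where $a=\langle x,\sigma\rangle/N$. The vector $x'\in[-2,2]^V$ is orthogonal to $\one$ and $\sigma$. Taking $\varepsilon=\delta_1/8$ in \eqref{twominima}, we get
$$
-\delta_1N\geq\langle x,\tilde Hx\rangle\geq\langle x',Hx'\rangle-2C_0|a|N\geq-\delta_1N/2-2C_0|a|N .
$$
Thus $|a|\geq\delta_1/(4C_0)$. By Hoeffding's inequality, step (c) gives $\ov\geq\delta_1/(8C_0)$, except with exponentially small probability.
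\end{proof}

\begin{proof}[Proof of part (2)]
We first take $c<\infty$, and put $t_*=\lfloor cN\rfloor$. For one walk, let $\mathcal T=\{t_1<\dots<t_m\}$ be the set of discovery times, and let $v_1,\dots,v_m$ be the vertices discovered. Let $k(t)$ be the number of vertices discovered before time $t$, and let $b(t)$ be the sum of their labels.

Fix $\eta\in(0,1)$, and set $\chi=1+\phi(\lambda^2)+\eta$ and $\beta=(1-e^{-2\min(c,1)})/4$. Let $\mathcal E$ be the event that every walk satisfies:
\begin{enumerate}
\item[(i)] $|b(t)|\le\eta N$ for all $t\le t_*$;
\item[(ii)] $N+2\sum_{j<j'}\lambda^{2(t_{j'}-t_j)}\le\chi N$;
\item[(iii)] $t_{j+1}-t_j=1$ for at least $\beta N$ indices $j$;
\item[(iv)] $N-m\le2e^{-c}N$.
\end{enumerate}
All the quantities involved are Lipschitz, and $b(t)$ has mean zero by symmetry. By Lemma \ref{lem:local}, those in (ii)--(iv), divided by $N$, converge to $1+\phi(\lambda^2)$, $(1-e^{-2c})/2$ and $e^{-c}$. So $\mathcal E$ is exponentially likely by Lemma \ref{lem:conc}.

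\emph{The likelihood.} Condition on $\sigma$ and on the label sequence $(s_t)$ of one walk. At time $t$, the walk moves to a prescribed vertex with label $s_t$ with probability $1/n$. It moves to some previously discovered vertex with probability $(k(t)+s_tb(t))/N$. Define
$$
w(\mathcal T)=\prod_{t\in\mathcal T}\frac{N-k(t)}N\prod_{t\notin\mathcal T,\ t\le t_*}\frac{k(t)+\eta N}N .
$$
At each time the two possible factors add up to $1+\eta$, so $\sum_{\mathcal T}w(\mathcal T)\le(1+\eta)^{t_*+1}$. Summing over the label sequences, we find that whenever (i) holds,
\begin{equation}\label{likelihood}
\Q(\mathcal T,v_1,\dots,v_m\mid\sigma)\le w(\mathcal T)\,\frac{(N-m)!}{N!}\prod_{j<m}\big(1+\lambda^{t_{j+1}-t_j}\sigma_{v_j}\sigma_{v_{j+1}}\big).
\end{equation}

\emph{The second moment.} Fix sets $\mathcal T_1,\dots,\mathcal T_r$ satisfying (ii) and (iii). Under $\E_0$, let the discovered vertices of the $r$ walks be initial segments of independent uniform orderings of $V$. We let $\E_0$ also average over the randomness of the estimator. Write $L^i_\sigma$ for the product over $j$ in \eqref{likelihood} for walk $i$, and put $L_\sigma=\prod_iL_\sigma^i$.

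Let $\sigma$ and $\tau$ be balanced, with $\langle\sigma,\tau\rangle=\rho N$. Read along a uniform ordering, they form a uniform element of the set $\mathcal C_\rho$ of pairs of balanced sequences with inner product $\rho N$. By \eqref{types}, this set contains a fraction at least $(N+1)^{-4}e^{-NJ(\rho)}$ of all pairs of sign sequences.

As a function of the sequence, $L^i$ is the density, with respect to the uniform law, of a sign chain with correlations $\lambda^{t_{j+1}-t_j}$ for $j<m$ and $0$ for $j\geq m$. The coordinatewise product of two independent copies is a chain $\xi$ as in Lemma \ref{lem:ising}, and the left side of (ii) is the variance of its sum. For $|\rho|\geq\varepsilon^2/2$ we obtain
$$
\E_0[L_\sigma^iL_\tau^i]\le(N+1)^4e^{NJ(\rho)}\Pr\Big(\sum_j\xi_j=\rho N\Big)\le(N+1)^4e^{N((1-1/\chi)J(\rho)-\kappa)},
$$
where $\kappa>0$ depends only on $\lambda$, $\varepsilon$ and $\min(c,1)$.

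Since $r_c\lambda^2\le1$, equation \eqref{phirc} gives $(r-1)\chi\le r+r\eta$, and hence $r(1-1/\chi)\le1+r\eta$. Multiplying over the walks,
$$
\E_0[L_\sigma L_\tau]\le e^{N(J(\rho)+r\eta-\kappa+o(1))}.
$$
Apply Lemma \ref{lem:replica}, and then sum \eqref{likelihood} over $\mathcal T_1,\dots,\mathcal T_r$. For every estimator, this gives
\begin{equation}\label{finitec}
\Q(\{\ov\geq\varepsilon\}\cap\mathcal E)\le\exp\big(N(r\eta(c+1)-\kappa/2+o(1))\big).
\end{equation}
Choosing $\eta$ so that $r\eta(c+1)\le\kappa/8$ proves part (2) for finite $c$.

\emph{No deadline.} Now suppose that $r\lambda^2\le1$ and that $\hat\sigma$ uses all the hitting times. The constant $\kappa$ is the same for all finite $c\geq1$, so we can choose such a $c$ with $2re^{-c}\le\kappa/8$. Choose $\eta$ and $\mathcal E$ as above for this $c$. Let $W$ be the set of vertices that some walk has not discovered by time $t_*$. On $\mathcal E$ we have $|W|\le\kappa N/8$.

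After time $t_*$, record the position of a walk when it is in $W$, and only its label otherwise. Both communities have size $n$, so this record is a Markov chain whose transitions are determined by the labels on $W$. It contains all the remaining hitting times. These can therefore be simulated exactly from the data up to the deadline and $|W|+r$ signs, namely the labels on $W$ and the labels of $X^1_{t_*},\dots,X^r_{t_*}$.

Consider the estimator that guesses these signs uniformly at random, runs the simulation, and applies $\hat\sigma$. It uses only the data with deadline $c$, so it obeys \eqref{finitec}. Its guess is correct with conditional probability $2^{-|W|-r}$. For the original estimator we deduce
$$
\Q(\{\ov\geq\varepsilon\}\cap\mathcal E)\le2^{\kappa N/8+r}e^{-3\kappa N/8+o(N)}\le e^{-\kappa N/4+o(N)}.\qedhere
$$
\end{proof}

\begin{proof}[Proof of the statement for walks on $G$]
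In part (1), and in part (2) with $c<\infty$, the exceptional event depends on $\mathcal O(N)$ steps, and Lemma \ref{lem:transfer} applies directly. In part (2) with $c=\infty$, apply the lemma to the event that $\ov\geq\varepsilon$ and all hitting times are at most $CN\log N$. The second condition holds with high probability under $\PP$, by the same lemma.
\end{proof}

\subsection{Proofs of Corollaries \ref{cor:hit} and \ref{cor:traj}}
Corollary \ref{cor:hit} is the case $c=\infty$ of Theorem \ref{thm:main}, since $r_\infty=r$.

\begin{proof}[Proof of Corollary \ref{cor:traj}]
By Lemma \ref{lem:transfer}, it is enough to prove both claims for the block Markov chain, with exponentially small exceptional probabilities. Let $t_*=\lfloor cN\rfloor$.

Suppose that $(2c+1)\lambda^2>1$. Put $c'=c/(r+1)$, and note that
$$
r_{c'}=1+(r-1)\big(1-e^{-2c/(r+1)}\big)\longrightarrow1+2c\qquad\text{as }r\to\infty .
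$$
Fix $r$ with $r_{c'}\lambda^2>1$. Cut from the trajectory $r$ consecutive disjoint pieces, each with $\lfloor c'N\rfloor+1$ positions. Since $Q(u,v)\le2/N$, their joint law has density at most $2^{r-1}$ with respect to that of $r$ independent chains. Theorem \ref{thm:main}(1), applied to the hitting times within the pieces, provides the estimator.

Suppose that $(2c+1)\lambda^2\le1$. Under $\E_0$, let the positions be independent and uniform. The likelihood ratio of the chain is $L_\sigma=\prod_{t<t_*}(1+\lambda\sigma(X_t)\sigma(X_{t+1}))$. Hence $\E_0[L_\sigma L_\tau]=N^{-1}\langle\one,A^{t_*}\one\rangle$, where $A$ is the symmetric matrix
$$
A(u,v)=\frac{(1+\lambda\sigma_u\sigma_v)(1+\lambda\tau_u\tau_v)}N .
$$
Let $\xi_v=\sigma_v\tau_v$ and $\rho=\langle\sigma,\tau\rangle/N$. Since $\sigma$ and $\tau$ are balanced,
$$
A\one=\one+\lambda^2\rho\,\xi,\qquad A\xi=\rho\,\one+\lambda^2\xi .
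$$
The eigenvalues of $A$ on the span of $\one$ and $\xi$ therefore solve $(z-1)(z-\lambda^2)=\lambda^2\rho^2$. They are nonnegative and at most $1+\lambda^2\rho^2/(1-\lambda^2)$. It follows that
$$
\E_0[L_\sigma L_\tau]\le\exp\Big(\frac{c\lambda^2\rho^2}{1-\lambda^2}N\Big)\le e^{N\rho^2/2}\le e^{N(J(\rho)-\rho^4/12)}.
$$
Lemma \ref{lem:replica} now shows that $\Q(\ov\geq\varepsilon)$ is exponentially small for every estimator and every $\varepsilon>0$.
\end{proof}

\end{document}
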